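\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hspace*{\fill}\rule{2.5mm}{2.5mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\begin{center}
{\large\bf Divergence of sample quantiles under limited independence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the left and right quantiles of a distribution differ at $p$, the
quantiles of an i.i.d.\ sample are known to oscillate between them almost
surely. We show that it is enough for every four of the observations to be
independent, and that three is not enough for any such distribution. We
also find how far the rank must be moved from $np$ before the oscillation
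can stop. For $k$-wise independent observations, in units of
$\sqrt{np(1-p)}$ and as $k\to\infty$, convergence with positive probability
becomes possible at $(1+o(1))\sqrt{k}$, and almost sure convergence at
$(1+o(1))\sqrt{2k}$. A series test decides which growing shifts force
convergence.
\end{abstract}

\section{Introduction}

A distribution function $F$ has at each $p\in(0,1)$ a left and a right
quantile,
\[lq_F(p)=\inf\{x\mid F(x)\ge p\},\qquad rq_F(p)=\inf\{x\mid F(x)>p\}.\]
Applied to the empirical distribution function $F_n$, these definitions give
the order statistics of ranks $\lceil np\rceil$ and $\lfloor np\rfloor+1$.
The Quantile Convergence/Divergence Theorem of Hosseini \cite{hosseini}
describes them for i.i.d.\ observations. If $lq_F(p)=rq_F(p)$, both converge
almost surely to this value. Otherwise each of them almost surely has exactly
two limit points, $lq_F(p)$ and $rq_F(p)$. The oscillation was found earlier
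by Feldman and Tucker \cite{ft}, who also studied consistent estimation of
the two ends of the gap. By the law of the iterated logarithm, such estimates
are obtained by shifting the rank by a large multiple of
$\sqrt{n\log\log n}$. Dembi\'nska \cite{dem} treated strictly stationary
sequences, including the possible types of behavior when the quantile is not
unique; see also \cite{aug}.

Section \ref{sec-limit} determines how much independence the theorem needs.
We assume neither stationarity nor mixing, only that any $k$ of the
observations are independent. Theorem \ref{main} shows that all the
conclusions of \cite{hosseini} hold for $k=4$. For $k=3$, and for every $F$
with a gap at $p$, both sample quantiles can converge almost surely to either
end of the gap. The theorem also covers the order statistic of rank
\[np+c_n\sqrt{np(1-p)}.\]
If $c_n\to c$ and $k$ is large, there are three regimes, with boundaries at
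$|c|\sim\sqrt k$ and $|c|\sim\sqrt{2k}$. In the first, divergence is almost
sure. In the second, convergence can have positive probability but not
probability one. In the third, it can have probability one. For $k=4,5$ the
first boundary is exactly $0$, while for $k\ge6$ it is at least $1$. In the
other cases we obtain the boundaries asymptotically, and we do not find their
exact values for fixed $k$. Finally, for shifts $c_n$ increasing to infinity
we give a necessary and sufficient condition for convergence to be
guaranteed. In particular, a shift of order $\sqrt{n\log\log n}$ does not
guarantee consistency for any finite $k$.

The divergence proof in \cite{hosseini} rests on the Berry--Esseen bound and
the independence of disjoint blocks, and neither is available here. Walks with
$k$-wise independent steps were studied by Benjamini, Kozma and Romik
\cite{bkr}, who showed that they can be almost surely bounded for $k=2$ but
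not for $k=4$, and by Narayanan \cite{nar}, who estimated their maxima. These
results do not give the almost sure sign changes that we need. We obtain them
from the Hilbert space argument behind R\'enyi's mixing criterion
\cite{renyi}. For a sum of one fixed length, bounds through zeros of
orthogonal polynomials go back to Chebyshev and Markov, and were used under
limited independence in \cite{tiet,bgp}. The order $\sqrt{kn}$ and the tails
for one fixed length are studied in \cite{bazzi,dilv}.

Our main work is to control all lengths at once without losing the constant.
For large $k$ we construct $k$-wise independent Bernoulli$(p)$ variables whose
centered sums satisfy
\[\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2k\,np(1-p)}}\le1+\epsilon,\quad a.s.\]
Thus $k$ takes the place of $\log\log n$. We first build a bounded, finitely
dependent sequence with normal moments. We use it for the coefficients in the
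L\'evy--Ciesielski construction of Brownian motion, and then couple the
resulting path with a Bernoulli walk.

\section{Limit theory for $k$-wise independent samples}
\label{sec-limit}

We begin with notation and four standard results, which are only quoted.
Throughout, $0<p<1$, $\sigma=\sqrt{p(1-p)}$, $l=lq_F(p)$, $r=rq_F(p)$, and $G$
is a standard normal variable.

\begin{definition}
A sequence is $k$-wise independent if any $k$ of its terms are independent. It
is a $k$-sample if, in addition, every term has distribution function $F$.
\end{definition}

\begin{definition}
Fix integers $1\le j_n\le n$ with $j_n/n\to p$. Let $Q_n$ be the $j_n$th
smallest of $X_1,\dots,X_n$, and let
\[c_n=\frac{j_n-np}{\sigma\sqrt n}.\]
When $l<r$, we say that $Q_n$ oscillates if $\liminf Q_n=l$ and
$\limsup Q_n=r$.
\end{definition}

Both $lq_{F_n}(p)$ and $rq_{F_n}(p)$ are of the form $Q_n$ with $c_n\to0$.

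\begin{theorem}(Etemadi's strong law):
The averages of pairwise independent, identically distributed, integrable
variables converge almost surely to their mean.
\end{theorem}
\begin{proof} See \cite{etemadi}. \end{proof}

\begin{theorem}(Conditional Borel--Cantelli lemma):
If $(\mathcal F_i)$ is a filtration and $A_i\in\mathcal F_i$, then
$\{A_i\ i.o.\}=\{\sum_iP(A_i\mid\mathcal F_{i-1})=\infty\}$ up to a null set.
\end{theorem}
\begin{proof} See \cite{durrett}. \end{proof}

\begin{theorem}(Hoeffding's inequality):
If $S$ is a sum of independent variables with ranges of lengths $b_i$, then
$P(|S-ES|\ge x)\le2\exp(-2x^2/\sum b_i^2)$ for $x>0$. The same holds, with
$b_i=1$, for draws without replacement from a population of zeros and ones.
\end{theorem}
\begin{proof} See \cite{hoeffding}. \end{proof}

\begin{theorem}(Zeros of Hermite polynomials):
Let $H_q$ be the monic orthogonal polynomial of degree $q$ for the law of $G$.
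Its zeros are real, and the largest one, $h_q$, satisfies $h_1=0$, $h_2=1$,
$h_q<h_{q+1}$ and $h_q\sim2\sqrt q$.
\end{theorem}
\begin{proof} See \cite[Sections 3.3 and 6.32]{szego}, with the variable
rescaled by $\sqrt2$. \end{proof}

In particular $h_{\lfloor(k+2)/4\rfloor}\sim\sqrt k$ and
$h_{\lfloor k/2\rfloor}\sim\sqrt{2k}$. Hence the two halves of part (d) below
match asymptotically, as do those of part (e).

\begin{theorem}(Convergence and divergence for $k$-samples)\label{main}
For each $\epsilon>0$ there is an integer $k_0(\epsilon)$ such that the
following hold for all $F$ and $p$. In (b)--(f) we assume $l<r$, and in
(d)--(f) we assume $k\ge4$.
\begin{enumerate}[a)]
\item For every $2$-sample and every $\delta>0$, almost surely
\[Q_n\in(l-\delta,l]\cup[r,r+\delta)\quad\mbox{for all large }n.\]
In particular $Q_n\to l$ a.s.\ if $l=r$.

\item If $c_n\to0$, then $Q_n$ oscillates a.s.\ for every $4$-sample. This
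remains true when $n$ is restricted to any fixed infinite set.

\item There is a $3$-sample for which $lq_{F_n}(p)$ and $rq_{F_n}(p)$ both tend
to $l$ a.s., and another for which both tend to $r$ a.s.

\item Let $c_n\to c\in\R$. If $|c|<h_{\lfloor(k+2)/4\rfloor}$, then $Q_n$
oscillates a.s.\ for every $k$-sample. On the other hand, $Q_n$ converges with
positive probability for some $k$-sample if $k\le5$ and $c\ne0$, or if
$k\ge k_0(\epsilon)$ and $|c|>(1+\epsilon)\sqrt k$.

\item Let $c_n\to c\in\R$. If $|c|<h_{\lfloor k/2\rfloor}$, then $Q_n$
oscillates with positive probability for every $k$-sample. On the other hand,
$Q_n$ converges a.s.\ for some $k$-sample if $k\ge k_0(\epsilon)$ and
$|c|>(1+\epsilon)\sqrt{2k}$.

\item Let $c_n\sim\psi(n)$ (respectively $c_n\sim-\psi(n)$), where $\psi$ is
positive, nondecreasing and unbounded. Then $Q_n\to r$ (respectively
$Q_n\to l$) a.s.\ for every $k$-sample if and only if
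\[\sum_{n=1}^\infty\frac1{n\,\psi(n)^{2\lfloor k/2\rfloor}}<\infty.\]
If the series diverges, $Q_n$ oscillates a.s.\ for some $k$-sample.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) now. The other parts are proved below, after the lemmas they
require. We have $F(l-\delta/2)<p<F(r+\delta/2)$. By Etemadi's law, almost
surely
\[F_n(l-\delta/2)<j_n/n<F_n(r+\delta/2)\]
for large $n$, and then $l-\delta/2<Q_n\le r+\delta/2$. If $l<r$, then $F=p$ on
$[l,r)$. So almost surely no observation, and hence no $Q_n$, lies in $(l,r)$.
\end{proof}

From now on $l<r$. Put
\[Y_i=1_{\{X_i\le l\}},\qquad S_n=\sum_{i=1}^n(Y_i-p),\qquad
Z_n=\frac{S_n}{\sigma\sqrt n}.\]
For a $k$-sample the $Y_i$ are $k$-wise independent Bernoulli$(p)$ variables.
Conversely, every such sequence comes from a $k$-sample. Indeed, given $(Y_i)$,
draw the $X_i$ independently, from $F$ conditioned on $(-\infty,l]$ if $Y_i=1$
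and on $[r,\infty)$ if $Y_i=0$.

Note that $Q_n\le l$ exactly when $Z_n\ge c_n$. By (a), outside a null set,
\begin{equation}\label{reduce}
\begin{array}{lcl}
Z_n>c_n\mbox{ eventually}&\Rightarrow&Q_n\to l,\\
Z_n<c_n\mbox{ eventually}&\Rightarrow&Q_n\to r,\\
Z_n>c_n\ i.o.\mbox{ and }Z_n<c_n\ i.o.&\Rightarrow&Q_n\mbox{ oscillates}.
\end{array}
\end{equation}
Replacing $Y_i$ and $p$ by $1-Y_i$ and $1-p$ changes the sign of $Z_n$. We call
this reflection. We shall often use the fact that a polynomial of degree at
most $k$ in the $Y_i$ has the same mean as in the i.i.d.\ case.

\begin{lemma}\label{lower}
Let the $Y_i$ be $k$-wise independent, $k\ge4$, and let $n\to\infty$ through a
fixed infinite set. Then
\begin{enumerate}[(i)]
\item $\limsup Z_n>0$ a.s.;
\item $\limsup Z_n\ge h_{\lfloor(k+2)/4\rfloor}$ a.s.;
\item $P(\limsup Z_n>b)>0$ for every $b<h_{\lfloor k/2\rfloor}$.
\end{enumerate}
\end{lemma}

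\begin{proof}
Let $f$ be a polynomial of degree at most $k/2$ and let $U_n=f(Z_n)-Ef(G)$. The
numbers $E(U_mU_n)$ are the same as in the i.i.d.\ case. In that case all
moments of $Z_n$ tend to those of $G$. Also, for fixed $m$, the variable
$(S_n-S_m)/(\sigma\sqrt{n-m})$ is independent of $U_m$, and its difference from
$Z_n$ tends to $0$ in every $L^s$, $s<\infty$. Hence $(U_n)$ is bounded in
$L^2$, and $E(U_mU_n)\to0$ for each fixed $m$.

It follows that $E(UU_n)\to0$ for $U$ in the closed span of the $U_m$. This is
trivially true for $U$ orthogonal to that span, so it holds for all $U\in L^2$.
Thus for every event $A$,
\begin{equation}\label{mixing}
E(f(Z_n)1_A)\to P(A)\,Ef(G).
\end{equation}

(i) Let $A=\{\limsup Z_n\le0\}$. By uniform integrability $E(Z_n^+1_A)\to0$, and
by (\ref{mixing}) $E(Z_n1_A)\to0$. So $E(|Z_n|1_A)\to0$. H\"older's inequality
gives
\[E(Z_n^21_A)\le\big(E(|Z_n|1_A)\big)^{2/3}(EZ_n^4)^{1/3}\to0.\]
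By (\ref{mixing}) the left side tends to $P(A)$, so $P(A)=0$.

(ii) and (iii). For $b<h_q$ let $g(x)=H_q(x)/(x-h_q)$ and $f(x)=(x-b)g(x)^2$.
Then $f$ has degree $2q-1$. Since $H_q$ is orthogonal to $g$,
\[Ef(G)=(h_q-b)Eg(G)^2>0.\]
Let $A=\{\limsup Z_n\le b\}$, so that $f(Z_n)^+\to0$ on $A$. If $2q\le k$, then
$f(Z_n)$ is bounded in $L^{2q/(2q-1)}$, and therefore
\[\limsup E(f(Z_n)1_A)\le0.\]
For $q=\lfloor(k+2)/4\rfloor$ we have $2q-1\le k/2$, and (\ref{mixing}) gives
$P(A)=0$. Letting $b\uparrow h_q$ proves (ii). For $q=\lfloor k/2\rfloor$ we
still have $Ef(Z_n)\to Ef(G)$, which excludes $P(A)=1$.
\end{proof}

\begin{proof}[Theorem \ref{main}, part (b) and the first halves of (d), (e)]

By Lemma \ref{lower}(i) and reflection, $\liminf Z_n<0<\limsup Z_n$ a.s.\ along
any fixed infinite set. With (\ref{reduce}), which holds along that set too,
this gives (b). In the same way Lemma \ref{lower}(ii) gives the first half of
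(d). For (e), let $c\ge0$. Then $\liminf Z_n<c$ a.s., and $\limsup Z_n>c$ with
positive probability by Lemma \ref{lower}(iii). Reflection covers $c<0$.
\end{proof}

The remaining statements call for examples. All of them are made by prescribing
sums over blocks, through the following familiar symmetrization.

\begin{lemma}\label{blocks}
Split $\N=\{1,2,\dots\}$ into consecutive blocks of lengths $N_i$. Suppose that
the variables $T_i\in\{0,\dots,N_i\}$ have the same mixed moments of total
degree at most $k$ as independent Binomial$(N_i,p)$ variables. Given $(T_i)$,
place $T_i$ ones and $N_i-T_i$ zeros in block $i$, uniformly at random and
independently over the blocks. The resulting variables $Y_t$ are $k$-wise
independent Bernoulli$(p)$.
\end{lemma}

\begin{proof}
Let $I$ be a set of at most $k$ indices, $k_i$ of them in block $i$. Then
\[E\prod_{t\in I}Y_t=E\prod_i\binom{T_i}{k_i}\Big/\binom{N_i}{k_i}.\]
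This is the mean of a polynomial of degree at most $k$ in the $T_i$, so it has
its i.i.d.\ value $p^{|I|}$. These means determine the law of any $k$ of the
$Y_t$.
\end{proof}

The simplest example is the one for $k=3$.

\medskip
\begin{proof}[Theorem \ref{main}, part (c)]

Let $N_i=i^2$, and for $i\ge2$ let
\[L_i=\lceil i^{3/2}\log i\rceil,\qquad
a_i=\lceil pN_i+\sqrt i/\log^2i\rceil,\qquad d_i=a_i-pN_i.\]
If $T$ is Binomial$(N_i,p)$, the first three moments of $(T-a_i)/L_i$ are
\[u_1=-\frac{d_i}{L_i}=O\Big(\frac1{i\log^3i}\Big),\qquad
u_2=\frac{\sigma^2N_i+d_i^2}{L_i^2}\sim\frac{\sigma^2}{i\log^2i},\]
\[u_3=\frac{\sigma^2N_i(1-2p-3d_i)-d_i^3}{L_i^3}=O(i^{-2}).\]
Give the points $\pm1$ and $\pm2$ the masses
\[w_{\pm1}=\frac{u_2}4\pm\frac{4u_1-u_3}6,\qquad
w_{\pm2}=\frac{u_2}{16}\pm\frac{u_3-u_1}{12},\]
and give $0$ the remaining mass $1-5u_2/8$. Since $u_1,u_3=o(u_2)$, this is a
probability law for large $i$. Its first three moments are $u_1,u_2,u_3$. For
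large $i$ let $(T_i-a_i)/L_i$ have this law; then $0\le T_i\le N_i$ because
$L_i=o(N_i)$. Let the finitely many other $T_i$ be binomial, and take all the
$T_i$ independent. Lemma \ref{blocks} gives a $3$-wise independent sequence.

Since $\sum P(T_i\ne a_i)<\infty$, almost surely $T_i=a_i$ for large $i$. The
value of $S_n$ at the end of block $i$ is then asymptotic to
$\frac23i^{3/2}/\log^2i$. Given $T_i$, the increment of $S$ over the first $t$
steps of block $i$ has mean $t(T_i/N_i-p)$, which is nonnegative if $T_i=a_i$.
By Hoeffding's inequality, the probability that one of these increments differs
from its conditional mean by more than $i\log i$ is at most
$2i^2\exp(-2\log^2i)$. This is summable, so $S_n\to+\infty$ a.s. For both sample
quantiles $\sigma c_n\sqrt n\in[0,1]$, and (\ref{reduce}) shows that they tend
to $l$. Reflection gives the example with limit $r$.
\end{proof}

For larger $k$ we replace explicit masses by the fact that the normal moments
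can be perturbed in any direction.

\begin{lemma}\label{interior}
For $d,k\ge1$ there are $M,\delta>0$ with the following property. Suppose that
every point of $[-M,M]^d$ is within distance $\delta$ of a point of
$\Lambda\subset\R^d$. Suppose also that the numbers $b_\alpha$,
$1\le|\alpha|\le k$, are within $\delta$ of the corresponding mixed moments of
the standard normal law on $\R^d$. Then some probability measure with finite
support in $\Lambda\cap[-M-1,M+1]^d$ has the moments $b_\alpha$.
\end{lemma}

\begin{proof}
Let $\Psi(x)=(x^\alpha)_{1\le|\alpha|\le k}$ and let $b^0$ be its normal mean.
If $b^0$ were not interior to the convex hull of $\Psi(\R^d)$, separation would
give a nonzero, nonnegative polynomial with normal mean zero, which is
impossible. So there are finitely many points $x_i$ such that the hull of the
$\Psi(x_i)$ contains a ball of some radius $2\eta>0$ about $b^0$. Choose $M$
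with all $x_i\in[-M,M]^d$. If $\delta\le1$ is small, moving each $x_i$ by at
most $\delta$, into $\Lambda$, changes the support function of the hull by at
most $\eta$ on unit vectors. The new hull then contains the ball of radius
$\eta$ about $b^0$, and this ball contains $(b_\alpha)$ if $\delta$ is small.
\end{proof}

Let $B_N$ be a Binomial$(N,p)$ variable standardized to mean $0$ and variance
$1$. Its support $\Lambda_N$ is a grid of mesh $1/(\sigma\sqrt N)$ running from
$-p\sqrt N/\sigma$ to $(1-p)\sqrt N/\sigma$. Its cumulant of order $j\ge3$ is
$O(N^{1-j/2})$, so for each $j$
\begin{equation}\label{binmom}
EB_N^j=EG^j+O(N^{-1/2}).
\end{equation}

\begin{proof}[Theorem \ref{main}, part (f)]

By reflection it is enough to treat $c_n\sim\psi(n)$. Let
$q=\lfloor k/2\rfloor\ge2$. The series in (f) converges if and only if
$\sum_i\psi(2^i)^{-2q}$ does.

Suppose it converges. As in the i.i.d.\ case,
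$\|S_n-S_m\|_{2q}\le C\sqrt{|n-m|}$. For $n\le2^i$, the interval $(0,n]$ is a
disjoint union of dyadic intervals of different lengths, and $(0,2^i]$ contains
$2^{i-u}$ dyadic intervals of length $2^u$. Hence
\[\Big\|\max_{n\le2^i}|S_n|\Big\|_{2q}\le
C\sum_{u=0}^i2^{(i-u)/(2q)}2^{u/2}\le C'2^{i/2}.\]
By Markov's inequality, the probability that $|Z_n|>\psi(n)/2$ for some
$n\in[2^i,2^{i+1}]$ is $O(\psi(2^i)^{-2q})$. So almost surely $Z_n<c_n$
eventually, and $Q_n\to r$.

Suppose the series diverges. Use the block $\{1\}$ and the blocks
$(2^{i-1},2^i]$ of lengths $N_i=2^{i-1}$, $i\ge1$. Put $u_i=5\psi(2^i)$. Since
$j_n/n\to p$, we have $u_i=o(\sqrt{N_i})$. For large $i$ we can therefore choose
$y_i^\pm\in\Lambda_{N_i}$ with $y_i^\pm=\pm u_i+O(N_i^{-1/2})$ and
$y_i^+\ge u_i$. Give each of these two points the mass $w_i=\eta u_i^{-2q}$,
where $\eta>0$ is a small constant. Their joint contribution to the moment of
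order $j$ tends to $0$ for $j<2q$, tends to $2\eta$ for $j=2q$, and is
$O(N_i^{-1/2})$ for $j=2q+1$. By (\ref{binmom}) and Lemma \ref{interior}, for
small $\eta$ and large $i$ we can spread the remaining mass over
$\Lambda_{N_i}$ so that the first $k$ moments are those of $B_{N_i}$. Let the
standardized block sums $y_i$ be independent with these laws, and binomial for
the first few blocks. Apply Lemma \ref{blocks}.

Let $A_i=\{Z_{2^{i-1}}\ge-\psi(2^i)\}$. Chebyshev's inequality gives
$P(A_i)\to1$. As $\sum w_i=\infty$, the ratio
$\sum_{i\le I}w_i1_{A_i}/\sum_{i\le I}w_i$ tends to $1$ in $L^1$, and so
$\sum w_i1_{A_i}=\infty$ a.s. By the conditional Borel--Cantelli lemma,
$A_i\cap\{y_i=y_i^+\}$ occurs infinitely often a.s. On this event
\[Z_{2^i}=(Z_{2^{i-1}}+y_i)/\sqrt2>2\psi(2^i).\]
Also $Z_n<0$ i.o.\ by Lemma \ref{lower}(i) and reflection. Hence $Q_n$
oscillates a.s.
\end{proof}

It remains to prove the second halves of (d) and (e). We first move the problem
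from Bernoulli variables to real variables with normal moments.

\begin{definition}
A family of real random variables is $k$-normal if its mixed moments of total
degree at most $k$ are those of independent standard normal variables. A
sequence $(\xi_a)$ is bounded if $\sup_a|\xi_a|$ is at most a constant. It is
finitely dependent if, for some $L\ge1$ and all $t$, $(\xi_a)_{a\le t}$ is
independent of $(\xi_a)_{a>t+L}$.
\end{definition}

A union of independent $k$-normal families is $k$-normal. So is a family of
finite linear combinations of a $k$-normal family, if the coefficient vectors
are orthonormal.

Split $\N$ into the sets $O_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. For each $j$
take the vector $2^{-j/2}1_{O_j}$. For each dyadic interval $I\subset O_j$ with
$|I|\ge2$ take the Haar vector equal to $|I|^{-1/2}$ on the left half of $I$, to
$-|I|^{-1/2}$ on the right half, and to $0$ elsewhere. Together these form an
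orthonormal basis $(e_a)$ of $\ell^2(\N)$. The length of $e_a$ means the size of
its support, and we write $e_a(J)=\sum_{t\in J}e_a(t)$.

Let $J$ be an interval of integers. For each $u\ge0$, at most three basis
vectors of length $2^u$ have $e_a(J)\ne0$: one indicator, and two Haar vectors
whose supports are cut by the ends of $J$. Hence
\begin{equation}\label{haar}
\sum_a|e_a(J)|\le3\sum_{u\ge0}\min\big(2^{u/2},|J|2^{-u/2}\big)\le21\sqrt{|J|}.
\end{equation}
For a sequence $\xi=(\xi_a)$ define $W_0=0$ and
\[W_n=W_n(\xi)=\sum_a\xi_a\,e_a([1,n]).\]
The sum is finite, and its coefficients $e_a([1,n])$ are nonnegative.

\begin{lemma}\label{transfer}
Let $\xi$ be bounded and $k$-normal, $k\ge2$. On an extension of the probability
space there are $k$-wise independent Bernoulli$(p)$ variables with
\[Z_n-W_n(\xi)/\sqrt n\to0,\quad a.s.\]
\end{lemma}

\begin{proof}
By (\ref{haar}), $|W_n-W_m|\le C\sqrt{|n-m|}$ for a constant $C$. Put
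\[N_i=\lceil\sqrt i\,\rceil,\quad t_i=N_1+\dots+N_i,\quad
s_i=N_i^{-1/(4k)},\quad\rho_i=\sqrt{1-s_i^2}.\]
The variables $x_i=(W_{t_i}-W_{t_{i-1}})/\sqrt{N_i}$ are $k$-normal by
Parseval's identity, and $|x_i|\le C$. For a polynomial $f$ of degree at most
$k$, let
\[L_if(x)=Ef(\rho_ix+s_iG)+Ef(B_{N_i})-Ef(G).\]
The map $L_i$ is linear and does not raise degrees. Moreover $L_i1=1$ and
$EL_if(G)=Ef(B_{N_i})$.

Fix $|x|\le C$ and use the basis $f_j(y)=((y-\rho_ix)/s_i)^j$, $0\le j\le k$. By
(\ref{binmom}), uniformly in $x$,
\[L_if_j(x)=EG^j+O(s_i^{-k}N_i^{-1/2})=EG^j+O(N_i^{-1/4}),\qquad L_if_1(x)=0.\]
The grid $(\Lambda_{N_i}-\rho_ix)/s_i$ has mesh tending to $0$, and its ends
tend to $\pm\infty$ uniformly in $x$. By Lemma \ref{interior} there is $i_0$
such that, for $i\ge i_0$ and $|x|\le C$, some law $\pi_{i,x}$ on
\[\{y\in\Lambda_{N_i}:|y-\rho_ix|\le(M+1)s_i\}\]
satisfies $\int f\,d\pi_{i,x}=L_if(x)$ for all $f$ of degree at most $k$. For
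each $i$ the admissible pairs $(x,\pi)$ form a compact set, so $\pi_{i,x}$ can be
chosen measurably in $x$. For $i<i_0$ let $\pi_{i,x}$ be the law of $B_{N_i}$,
and redefine $L_if$ as the constant $Ef(B_{N_i})$.

Given $\xi$, draw the $y_i$ independently with laws $\pi_{i,x_i}$. For finitely
many polynomials $g_i$ whose degrees add up to at most $k$,
\[E\prod_ig_i(y_i)=E\prod_iL_ig_i(x_i)=\prod_iEL_ig_i(G)=\prod_iEg_i(B_{N_i}).\]
So Lemma \ref{blocks} applies to $T_i=pN_i+\sigma\sqrt{N_i}\,y_i$.

To compare the two walks, write $y_i=\rho_ix_i+s_iz_i$ for $i\ge i_0$. Then
\[\frac{S_{t_I}}\sigma-W_{t_I}=O(1)+\sum_{i=i_0}^I\sqrt{N_i}\,s_iz_i
-\sum_{i=i_0}^I(1-\rho_i)(W_{t_i}-W_{t_{i-1}}).\]
Given $\xi$, the $z_i$ are independent, centered and bounded by $M+1$. Also
$\sum_{i\le I}N_is_i^2=O(t_II^{-1/(4k)})$. By Hoeffding's inequality and the
Borel--Cantelli lemma, the first sum is $o(\sqrt{t_I})$ a.s. Summation by parts
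bounds the absolute value of the second sum by
\[O(1)+C(1-\rho_I)\sqrt{t_I}+C\sum_{i<I}(\rho_{i+1}-\rho_i)\sqrt{t_i},\]
which is $o(\sqrt{t_I})$ because $\rho_i\uparrow1$. Finally, inside block $I$
both walks move by $O(N_I)$, and $N_I=o(\sqrt{t_{I-1}})$ since $t_I$ has order
$I^{3/2}$.
\end{proof}

The next lemma explains the factor $\sqrt2$ between (d) and (e). To produce a
behavior with positive probability, only half of the moments have to be right.

\begin{lemma}\label{double}
Let $\xi=(\xi_a)_{a\ge1}$ be bounded, finitely dependent and $m$-normal. There
are $\theta>0$ and a bounded $(2m+1)$-normal sequence $\xi'$ such that
$P(\xi'\in A)\ge\theta P(\xi\in A)$ for all measurable $A$.
\end{lemma}

\begin{proof}
Let $k=2m+1$. We consider multi-indices $\alpha$ with $1\le|\alpha|\le k$. Let
$t(\alpha)$ be the first point of the support of $\alpha$, and let
$H_\alpha(x)=\prod_aH_{\alpha_a}(x_a)$. A sequence is $k$-normal exactly when
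all these $H_\alpha$ have mean zero.

The numbers $b_\alpha=EH_\alpha(\xi)$ are uniformly bounded, and they vanish for
$|\alpha|\le m$. Let $L$ be as in the definition of finite dependence. If two
consecutive points of the support of $\alpha$ are more than $L$ apart, then
$b_\alpha$ splits into two factors. One of them has degree between $1$ and $m$,
so $b_\alpha=0$. Thus, with $w=kL$, we have $b_\alpha=0$ unless $\alpha$ is
supported in $[t(\alpha),t(\alpha)+w)$.

Apply Lemma \ref{interior} with $\Lambda=\R^w$, after changing from monomials to
Hermite polynomials. For some $\eta>0$ it gives laws $\mu_t$, $t\ge1$, on the
coordinates in $[t,t+w)$, with uniformly bounded supports, such that
\[\int H_\alpha\,d\mu_t=-\eta\,b_\alpha1_{\{t(\alpha)=t\}}\]
for all $\alpha$ supported in that window. Each $\mu_t$ is $m$-normal.

For $1\le s\le w$ let $\nu_s$ be the product of $\mu_s,\mu_{s+w},\mu_{s+2w},\dots$
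and of a bounded $k$-normal law on the coordinates before $s$ (Lemma
\ref{interior} again). If the support of $\alpha$ meets two or more factors, one
of them carries a degree between $1$ and $m$, and $\int H_\alpha\,d\nu_s=0$. If
moreover $t(\alpha)\equiv s \pmod w$, then also $b_\alpha=0$. So in all cases
\[\int H_\alpha\,d\nu_s=-\eta\,b_\alpha1_{\{t(\alpha)\equiv s\ ({\rm mod}\ w)\}}.\]
If $\nu$ is the law of $\xi$, the mixture
$(\eta\nu+\nu_1+\dots+\nu_w)/(\eta+w)$ is therefore $k$-normal. Take it as the
law of $\xi'$.
\end{proof}

We now need an $m$-normal sequence for which $|W_n|$ is at most about
$\sqrt{2mn}$. One could confine independent groups of coefficients to balls of
radius about $\sqrt{2m}$. This loses a factor $\sqrt2$ at the times when $W_n$
depends equally on two groups, so we shall confine overlapping pairs of groups
instead. The tool is a kernel form of the restricted range inequalities of
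Mhaskar and Saff \cite{ms}, for which we include a proof.

\begin{lemma}\label{kernel}
Let $\kappa\in\N$ and $a=\sqrt{2\kappa}$. There is a real measurable kernel $K$
with $|K(t,u)|\le\omega_\kappa(t)$ such that, for all $t>a$ and all real
polynomials $g$ of degree at most $\kappa$,
\[g(t)e^{-t^2/2}=\int_{-a}^aK(t,u)g(u)e^{-u^2/2}\,du.\]
Here $\int_{(1+\epsilon)a}^\infty\omega_\kappa(t)\,dt\to0$ as $\kappa\to\infty$,
for every $\epsilon>0$.
\end{lemma}

\begin{proof}
The function
\[\Phi(z)=z^\kappa g\big(a(z+1/z)/2\big)\exp\big(-\kappa(1+z^2)/2\big)\]
is entire. If $u=a\cos\phi$, then $\Phi(e^{i\phi})$ equals $g(u)e^{-u^2/2}$ times
a number of modulus one that does not depend on $g$. If $t=a\cosh v$ with $v>0$,
then
\[g(t)e^{-t^2/2}=\Phi(e^{-v})\exp\big(-\kappa(\sinh2v-2v)/2\big).\]
Cauchy's formula for $(1-z^2)\Phi(z)$ gives
\[(1-e^{-2v})\Phi(e^{-v})=\frac1{2\pi}\int_0^{2\pi}
\frac{(1-e^{2i\phi})e^{i\phi}}{e^{i\phi}-e^{-v}}\,\Phi(e^{i\phi})\,d\phi.\]
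Change the variable to $u$ on each half of the circle, using
$|1-e^{2i\phi}|\,d\phi=2|du|/a$, and take real parts. This yields the
representation, with
\[\omega_\kappa(a\cosh v)=
\frac{2\exp(-\kappa(\sinh2v-2v)/2)}{\pi a(1-e^{-v})(1-e^{-2v})}.\]
Since $dt=a\sinh v\,dv$ and $\sinh2v>2v$, the last assertion follows by
dominated convergence on $\{v>0:\cosh v\ge1+\epsilon\}$.
\end{proof}

\begin{lemma}\label{chain}
Let $d\ge1$ and $\epsilon>0$. For all sufficiently large $m$ there is a finitely
dependent sequence $V_1,V_2,\dots$ of random vectors in $\R^d$ whose coordinates
together form an $m$-normal family, and such that for all $s$
\[|V_s|^2+|V_{s+1}|^2\le R^2,\qquad R=(1+\epsilon)\sqrt{2m}.\]
\end{lemma}

\begin{proof}
Use Lemma \ref{kernel} with $\kappa=m+2d-1$. For large $m$ we have
$R\ge(1+\epsilon/2)a$ and $\int_R^\infty\omega_\kappa\le1/108$. Let $\gamma$
denote the standard normal law in any dimension, and let $B$ be the closed ball
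of radius $R$ about $0$ in $\R^{2d}$.

{\it An operator that moves mass into $B$.} For a bounded measurable $f$ on
$\R^{2d}$, define $\mathcal Af(0)=f(0)$ and, for $u>0$ and $|\theta|=1$,
\[\mathcal Af(u\theta)=f(u\theta)1_{\{u\le R\}}+1_{\{u<a\}}
\int_R^\infty\big[K(t,u)f(t\theta)-K(t,-u)f(-t\theta)\big]\,dt.\]
This is a linear operator on bounded functions. For every polynomial $g$ of
degree at most $m$,
\begin{equation}\label{preserve}
\int g\,\mathcal Af\,d\gamma=\int g\,f\,d\gamma.
\end{equation}
To see this, write $\int_{|x|>R}gf\,d\gamma$ in polar coordinates and apply
Lemma \ref{kernel} to $t\mapsto t^{2d-1}g(t\theta)$. In the part with $u<0$,
replace $(u,\theta)$ by $(-u,-\theta)$, which changes the sign of $u^{2d-1}$. The
result is the $\gamma$-integral of $g$ times the second term of $\mathcal Af$.

That term has absolute value at most
$\frac1{54}\sup_{|\lambda|\ge1}|f(\lambda u\theta)|$, and it vanishes outside
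$B$. So if $f\ge0$ and $f(\lambda x)\le27f(x)$ for all $x$ and all
$|\lambda|\ge1$, then
\begin{equation}\label{positive}
\tfrac12f1_B\le\mathcal Af\le\tfrac32f1_B.
\end{equation}

{\it The densities.} Let $v_1,v_2,\dots$ be variables in $\R^d$. Let
$\mathcal A_s$ be $\mathcal A$ acting on $(v_s,v_{s+1})$, with the other
variables held fixed. Put $\varphi=\mathcal A1$ and
\[f_1=\varphi(v_1,v_2),\qquad
f_{n+1}=\mathcal A_{2n}\big[f_n(v_1,\dots,v_{2n})\,\varphi(v_{2n+1},v_{2n+2})\big].\]
By stretching a variable we mean multiplying it by a real $\lambda$ with
$|\lambda|\ge1$. By (\ref{positive}), stretching either argument of $\varphi$
gives a value at most $3$ times the original one.

We claim that $f_n\ge0$, and that stretching $v_{2n}$ gives a value of $f_n$ at
most $9$ times the original one. This holds for $n=1$. If it holds for $n$, then
$f_n\varphi$, as a function of $(v_{2n},v_{2n+1})$, satisfies the hypothesis of
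(\ref{positive}). Therefore $f_{n+1}$ lies between $1/2$ and $3/2$ times
\[f_n(v_1,\dots,v_{2n})\,1_B(v_{2n},v_{2n+1})\,\varphi(v_{2n+1},v_{2n+2}).\]
Only the last factor involves $v_{2n+2}$. So the claim holds for $n+1$, again
with the constant $3\cdot3=9$.

By (\ref{preserve}) and induction, $f_n\,d\gamma$ is an $m$-normal probability
law. It is carried by the set where $(v_s,v_{s+1})\in B$ for all $s<2n$. By
(\ref{preserve}) with $g=1$, integrating out $(v_s,v_{s+1})$ removes the operator
$\mathcal A_s$. Hence $f_{n+1}\,d\gamma$ and $f_n\,d\gamma$ have the same
marginal on $(v_1,\dots,v_{2n-1})$. Kolmogorov's extension theorem gives a
sequence $(V_s)$ with these marginals.

{\it Finite dependence.} The operators $\mathcal A_2,\mathcal A_4,\dots$ act on
disjoint sets of variables, so they commute by Fubini's theorem, and
\[f_n=\mathcal A_2\mathcal A_4\cdots\mathcal A_{2n-2}
\big[\varphi(v_1,v_2)\cdots\varphi(v_{2n-1},v_{2n})\big].\]
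For $i<n$, integrating out $(v_{2i},v_{2i+1})$ removes $\mathcal A_{2i}$. What is
left is a function of $v_1,\dots,v_{2i-1}$ times a function of
$v_{2i+2},\dots,v_{2n}$. Thus $(V_s)_{s\le2i-1}$ is independent of
$(V_s)_{s\ge2i+2}$ for every $i$, and we can take $L=3$.
\end{proof}

\begin{lemma}\label{path}
Let $\epsilon>0$. For all sufficiently large $m$ there are an enumeration of the
basis $(e_a)$ and a bounded, finitely dependent, $m$-normal sequence $\xi$ with
\[\limsup_{n\to\infty}|W_n(\xi)|/\sqrt n\le(1+\epsilon)\sqrt{2m},\quad a.s.\]
\end{lemma}

\begin{proof}
Choose $\epsilon'>0$ with $(1+\epsilon')^2\le1+\epsilon$, and then $D\in\N$ with
$7\cdot2^{-D/2}\le\epsilon'$. For $s\ge1$, let group $s$ consist of the basis
vectors supported in some $O_j$ with $sD\le j<(s+1)D$ and having length greater
than $2^{j-D}$. Each group has $d=D2^D$ members.

Apply Lemma \ref{chain} with $d$ and $\epsilon'$, so that
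$R=(1+\epsilon')\sqrt{2m}$. Use the coordinates of $V_s$ as the coefficients
$\xi_a$ of group $s$. For all other coefficients use independent copies of the
first coordinate of $V_1$, independent of $(V_s)$. List the grouped vectors at
the odd positions, group by group, and the others at the even positions. Then
$\xi$ is $m$-normal, finitely dependent and bounded by $R$.

Let $n\in O_j$ with $s=\lfloor j/D\rfloor\ge2$. Since
$\sum_ae_a([1,n])^2=n$, the Cauchy--Schwarz inequality shows that groups $s-1$
and $s$ together contribute at most $R\sqrt n$ to $|W_n|$. The other vectors with
$e_a([1,n])\ne0$ are of two kinds. There are the normalized indicators of the
sets $O_u$ with $u<(s-1)D\le j-D$. There is also, for each $u\le j-D$, at most
one Haar vector of length $2^u$ in $O_j$. These vectors contribute at most
\[2R\sum_{0\le u\le j-D}2^{u/2}\le7\cdot2^{-D/2}R\sqrt n\le\epsilon'R\sqrt n.\]
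Hence $|W_n|\le(1+\epsilon')^2\sqrt{2mn}$.
\end{proof}

These lemmas allow us to finish the proof.

\medskip
\begin{proof}[Theorem \ref{main}, second halves of (d) and (e)]

Choose $k_0(\epsilon)$ so that Lemma \ref{path} applies to all
$m\ge\lfloor k_0(\epsilon)/2\rfloor$.

For (e), apply Lemma \ref{path} with $m=k$ and then Lemma \ref{transfer}. We get
a $k$-sample with $\limsup|Z_n|\le(1+\epsilon)\sqrt{2k}<|c|$ a.s. By
(\ref{reduce}), $Q_n$ converges a.s.

For (d) with $k\ge k_0(\epsilon)$, take $m=\lfloor k/2\rfloor$, so that
$2m\le k\le2m+1$. Apply Lemmas \ref{path}, \ref{double} and \ref{transfer} in
this order. We get a $k$-sample for which
$\limsup|Z_n|\le(1+\epsilon)\sqrt k<|c|$ with positive probability. On that event
$Q_n$ converges a.s.

Finally let $k\le5$ and $c>0$, and choose $0<b<c/21$. Let the $\xi_a$ be i.i.d.,
equal to $b$ with probability $1/(1+b^2)$ and to $-1/b$ otherwise. They are
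bounded and $2$-normal. Since $e_a([1,n])\ge0$, (\ref{haar}) gives
$W_n(\xi)\le21b\sqrt n$ for all $n$. Lemma \ref{double} with $m=2$ and Lemma
\ref{transfer} give a $5$-sample for which $\limsup Z_n\le21b<c$ with positive
probability. On that event $Q_n\to r$ a.s. For $c<0$, take $0<b<|c|/21$ and use
$-\xi$; the limit is then $l$.
\end{proof}

\end{document}
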